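# The Edge-Variable Cycle LP for Unique Games Keeps Its Logarithmic Gap for $n^{1/2-\varepsilon}$ Lasserre Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A *linear unique game* consists of a weighted graph on $n$ vertices, a group $\Gamma$ of order $k\ge2$, and an equation $f(v)=\sigma_{uv}f(u)$ on each edge. We seek a labeling $f:V\to\Gamma$ whose violated equations have least weight. Gupta and Talwar obtained an $O(\log n)$-approximation from an LP with cycle constraints, and asked whether combining these constraints with semidefinite programming does better.

For linear games, their LP is equivalent to a covering LP with one variable per edge. We show that $r\le\sqrt n$ levels of the Lasserre hierarchy on this covering LP leave an integrality gap of $\Omega(\log(n/r^2))$, for every $\Gamma$. We also prove an upper bound of $O(\log(n/r^2)+\sqrt{\log n\log k})$. For fixed $k$, the gap is thus $\Theta(\log n)$ at level $n^{1/2-\varepsilon}$ and $O(\sqrt{\log n})$ at level $\sqrt n$.

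The lower bound concerns lifts of the edge variables. It does not apply to relaxations that lift the label variables or impose triangle inequalities on label vectors.

## 1 Introduction

In a unique game [12], each edge of a graph $G=(V,E)$ has a weight $w_e\ge0$ and a permutation relating the labels of its endpoints. Let $\mathrm{OPT}$ be the least weight of edges violated by a labeling. We consider *linear* games: the labels form a finite group $\Gamma$, not necessarily abelian, and each permutation is multiplication by a group element. These include all two-label games and all systems of difference equations modulo $k$.

Gupta and Talwar [10] round an LP to approximate $\mathrm{OPT}$ within $O(\log n)$, independently of $k$. They show that this LP has gap $\Omega(\log n)$, and ask whether its cycle constraints become more useful in combination with semidefinite ones.

For linear games, the label variables can be eliminated from their LP. What remains has a variable $y_e$ for each edge and asks that every inconsistent cycle have length at least one. Call it the *cycle LP*. The Lasserre hierarchy [16] adds semidefinite constraints to it systematically, and the resulting programs still do not grow with $k$.

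**Our Results.** Let $\mathrm{gap}_\Gamma(n,r)$ be the worst integrality gap of level $r$ of this hierarchy, over linear games on $\Gamma$ with at most $n$ vertices.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for every finite group $\Gamma$ of order $k\ge2$, every $n\ge3$ and every $1\le r\le\sqrt n$,*
$$c\log\frac n{r^2}\ \le\ \mathrm{gap}_\Gamma(n,r)\ \le\ C\Big(\log\frac n{r^2}+\sqrt{\log n\log k}\Big).$$
*The lower bound holds with unit weights and maximum degree 6.*

The gap is therefore $\Theta(\log(n/r^2))$ at every level $r\le\sqrt n\,e^{-\sqrt{\log n\log k}}$. When $k=n^{o(1)}$, the number of levels needed to reach $o(\log n)$ is $n^{1/2-o(1)}$.

At level $n^{1/2-\varepsilon}$, the lower bound survives products of cycle constraints, and also the vector constraints of the basic SDP, which has no triangle inequalities. This answers the question of [10] negatively for that SDP. Up to level $n^{1/6}$ it also survives lifting a bound on the objective. These extensions are in Theorem 3.3.

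Relaxations in the label variables behave differently. With triangle inequalities on label vectors, one gets ratio $O(\sqrt{\log n})$ for $k=2$ [1], and $O(\sqrt{\log n\log k})$ in general [8], in polynomial time. Our upper bound is thus not a new approximation ratio; its role is to show that the lower bound is tight. Gaps for such SDPs and their sparsest cut counterparts appear in [13, 11] and in a recent preprint [18], which reports nearly $\sqrt{\log n}$ for uniform sparsest cut. Charikar et al. [6] give Sherali–Adams gaps in the label variables. Alev and Lau [2] study the unlifted cycle LP on minor-free graphs.

The closest work in method concerns other covering programs. Chlamtáč et al. [7] prove Sherali–Adams gaps for Set Cover, and show that lifting the objective can defeat them. Kurpisz et al. [15] and Kurpisz [14] analyze Lasserre lifts of symmetric programs through univariate polynomials. We know of no earlier bound of order $\log n$ for Lasserre lifts of the cycle LP.

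**Our Techniques.** Both bounds come from the fact that a polynomial needs degree about $\sqrt L$ to tell whether a path of $L$ edges is uncut [17].

For the lower bound, we subdivide each edge into $L\approx r^2$ pieces. Each path is usually left uncut, and is occasionally cut many times. With the right distribution on the number of cuts, no square of a degree-$r$ polynomial can isolate the uncut case.

For the upper bound, we first remove the regions where a small ball has about $r^2$ vertices or more. Few clusters cover these regions, so they cost about $\log(n/r^2)$. Elsewhere, short paths have few edges, and the hierarchy can approximate the event that such a path is uncut. A random walk along uncut paths then produces label vectors, although the program has no label variables. We round these vectors following [4, 8].

## 2 The Lifted Relaxation

The edge $uv$ carries $\sigma_{uv}\in\Gamma$, with $\sigma_{vu}=\sigma_{uv}^{-1}$. Graphs have no loops. For a walk $P=(v_0,\dots,v_j)$, put $\sigma_P=\sigma_{v_{j-1}v_j}\cdots\sigma_{v_0v_1}$. A closed walk is *bad* if $\sigma_P\ne1$.

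Propagating labels along a spanning forest shows that a subgraph is satisfiable exactly when it has no bad cycle. In particular, the edges of a bad closed walk contain a bad cycle.

Write $y(F)=\sum_{e\in F}y_e$. The cycle LP is
$$\mathrm{LP}=\min\Big\{\sum_e w_ey_e:\ y(C)\ge1\text{ for all bad cycles }C,\quad 0\le y_e\le1\Big\}.$$

Its value is exactly twice that of the program in [10], whose variables are $x(u,l)$ and $d(u,v,l)$. Given $y$, take $x(u,l)=1/k$ and $d(u,v,l)=y_{uv}/k$. Conversely, summing the cycle constraints of [10] over the starting label shows that $y_{uv}=\min(1,\sum_ld(u,v,l))$ is feasible.

We regard polynomials as functions on $\{0,1\}^E$. A *level-$r$ solution* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2r+1$ such that
$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[p^2]\ge0,\qquad \tilde{\mathbb E}[h\,p^2]\ge0 .\tag{2.1}$$
Here $p$ is any polynomial of degree at most $r$, and $h$ is any of $y_e$, $1-y_e$, or $y(C)-1$ with $C$ a bad cycle.

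Let $\mathrm{LAS}_r$ be the least value of $\tilde{\mathbb E}[\sum_ew_ey_e]$. Then $\mathrm{LP}\le\mathrm{LAS}_r\le\mathrm{OPT}$. The gap is the supremum of $\mathrm{OPT}/\mathrm{LAS}_r$ over games with $\mathrm{OPT}>0$.

## 3 The Integrality Gap of the Lifted Relaxation

Our solution will be the expectation under an actual distribution on edge sets. These sets typically miss many bad cycles, but (2.1) cannot detect this.

### 3.1 The Case of a Single Path

Fix integers $s\ge4$ and $L\ge2s^2r^2$, and put $\kappa=(1-1/s)^{-3}<4$.

**Lemma 3.1.** *For every $\alpha\in[0,1]$ there is a permutation-invariant distribution on $\{0,1\}^L$ whose Hamming weight $Y$ satisfies $\mathbb E Y=\kappa\alpha$ and*
$$\mathbb E[(Y-\alpha)^jp^2]\ge0\quad\text{for all integers }j\ge0\text{ and all }p\text{ of degree at most }r.$$

*Proof.* We begin with the argument of Nisan and Szegedy [17]. Let $h$ be a univariate polynomial of degree at most $r$, and let $H=\max_{[0,L]}|h|$. Markov's inequality gives $|h'|\le2r^2H/L\le H/s^2$ on $[0,L]$. Every point of this interval is within distance $s$ of $I=\{s,s+1,\dots,L\}$. Hence
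$$\max_{i\in I}|h(i)|\ge(1-1/s)H\ge(1-1/s)|h(0)|.$$

By the Hahn–Banach theorem, there are numbers $(c_i)_{i\in I}$ with $\sum|c_i|\le(1-1/s)^{-1}$ such that $h(0)=\sum c_ih(i)$ for all such $h$. Put $\nu_i=|c_i|/\sum_{i'}|c_{i'}|$. By Cauchy–Schwarz,
$$\sum_{i\in I}\nu_ih(i)^2\ge(1-1/s)^2h(0)^2.\tag{3.1}$$

Let $Y=i$ with probability $\kappa\alpha\nu_i/i$ for $i\in I$. These probabilities sum to at most $\kappa/s<1$; let $Y=0$ otherwise. Given $Y$, choose a uniformly random vector of that weight. Then $\mathbb EY=\kappa\alpha$.

The inequality is trivial for even $j$, so let $j$ be odd. A multilinear monomial of degree $m$ has mean $\binom im/\binom Lm$ over the vectors of weight $i$. The mean of $p$ over these vectors is therefore a polynomial $h(i)$ of degree at most $r$, and $h(0)=p(0)$. Also $\alpha^j\le\alpha$, and $(i-\alpha)^j\ge i-1\ge(1-1/s)i$ on $I$. Jensen's inequality and (3.1) give
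$$\mathbb E[(Y-\alpha)^jp^2]\ \ge\ -\alpha h(0)^2+\kappa\alpha(1-1/s)\sum_{i\in I}\nu_ih(i)^2\ \ge\ 0.\qquad∎$$

### 3.2 The Case of a Whole Game

Given a game $\mathcal G$, form $\mathcal G^L$ by replacing each edge $uv$ with a path of $L$ edges, each of weight $w_{uv}$. The first edge carries $\sigma_{uv}$ and the others carry the identity. This changes neither $\mathrm{OPT}$ nor $\mathrm{LP}$.

**Theorem 3.2.** *For every linear game $\mathcal G$ and all integers $s\ge4$ and $L\ge2s^2r^2$,*
$$\mathrm{LAS}_r(\mathcal G^L)\le(1-1/s)^{-3}\,\mathrm{LP}(\mathcal G).$$

*Proof.* Let $(\alpha_e)$ be an optimal LP solution for $\mathcal G$. Independently for each $e$, sample the variables on its path from Lemma 3.1 with $\alpha=\alpha_e$, and call their sum $Y_e$. Let $\tilde{\mathbb E}$ be the expectation. Its cost is $\kappa\,\mathrm{LP}(\mathcal G)$, and only the cycle constraints need checking.

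A bad cycle of $\mathcal G^L$ is the subdivision of a bad cycle $C$ of $\mathcal G$. Its constraint polynomial is
$$\sum_{e\in C}(Y_e-\alpha_e)+\big(\alpha(C)-1\big).\tag{3.2}$$
The last term is nonnegative. Conditioning on all other paths and applying Lemma 3.1 gives $\mathbb E[(Y_e-\alpha_e)p^2]\ge0$. ∎

*Proof of the lower bound in Theorem 1.1.* We may assume that $n/r^2$ exceeds a large constant, since the gap is always at least 1. Take $s=4$ and $L=32r^2$. Let $n_0$ be the largest even integer at most $n/(3L)$. By Erdős and Sachs [9], there is a 6-regular graph on $n_0$ vertices with no cycle shorter than $g$, where $g=\Theta(\log n_0)$. It has $m=3n_0$ edges.

Choose the $\sigma_{uv}$ independently and uniformly. A fixed labeling violates at most $m/10$ edges with probability at most
$$\binom m{\lfloor m/10\rfloor}k^{-0.9m}\le2^{0.47m}k^{-0.9m}\le k^{-0.43m}<k^{-n_0}.$$
So some choice gives a unit-weight game $\mathcal G$ with $\mathrm{OPT}>m/10$.

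The point $\alpha_e=1/g$ is feasible for the LP. The game $\mathcal G^L$ has at most $n$ vertices, and Theorem 3.2 gives $\mathrm{LAS}_r(\mathcal G^L)\le4m/g$. Its gap is at least $g/40=\Omega(\log(n/r^2))$. ∎

### 3.3 Further Constraints

**Theorem 3.3.** *Fix $0<\varepsilon<1/2$. For large $n$, every nontrivial finite $\Gamma$ and $r\le n^{1/2-\varepsilon}$, the gap remains $\Omega(\varepsilon\log n)$ after adding both of the following to (2.1).*

*(a) The inequalities $\tilde{\mathbb E}[h_1\cdots h_jp^2]\ge0$, for cycle constraints $h_1,\dots,h_j$ and total degree at most $2r+1$.*

*(b) Vectors $u_l$, for $u\in V$ and $l\in\Gamma$, such that $\sum_l\|u_l\|^2=1$, the vectors at each vertex are pairwise orthogonal, and*
$$\tilde{\mathbb E}[y_{uv}]=\tfrac12\sum_l\|u_l-v_{\sigma_{uv}l}\|^2 .$$

*For $r\le n^{1/6}$, there is such a game and solution that also satisfies $\tilde{\mathbb E}[(B-\sum_ew_ey_e)p^2]\ge0$ for all $p$ of degree at most $r$, with $B=O(\mathrm{OPT}/\log n)$.*

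*Proof.* By monotonicity, take $r=\lfloor n^{1/2-\varepsilon}\rfloor$, with $\varepsilon=1/3$ for the last statement. Use the game above and the distribution for $\alpha_e=1/g$. Note that $L\ge g$ for large $n$.

For (a), expand the product using (3.2). We get a nonnegative combination of terms $\prod_e(Y_e-\alpha_e)^{j_e}$. Consider polynomials $p$ of degree at most $r$ in the variables of each path. On this space, the form $p\mapsto\mathbb E[\prod_e(Y_e-\alpha_e)^{j_e}p^2]$ is a tensor product of the positive semidefinite forms of Lemma 3.1, so it is nonnegative.

For (b), take orthonormal vectors $e_0,\dots,e_L$ and set
$$a_i=\sqrt{1-\lambda}\,\Big(\cos\frac{i\pi}{2L},\ \sin\frac{i\pi}{2L}\Big)\oplus\sqrt\lambda\,e_i .$$
These are unit vectors with $a_0\perp a_L$. Since $1-\cos(\pi/2L)\le\pi^2/(8L^2)\le\kappa/(gL)\le1$, we can choose $\lambda\in[0,1]$ so that $\langle a_{i-1},a_i\rangle=1-\kappa/(gL)$ for all $i$.

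Give the original vertices orthonormal vectors $b_{u,l}$. For each original edge $uv$ and label $l$, place an isometric copy of the $a_i$ with $a_0=b_{u,l}$ and $a_L=b_{v,\sigma_{uv}l}$, using fresh dimensions otherwise. At the $i$th vertex of the path, the label propagated from $l$ receives $a_i/\sqrt k$. Different labels use orthogonal subspaces, and each edge has value $\kappa/(gL)=\tilde{\mathbb E}[y_e]$.

For the last statement, let $p_e$ be the average of $p$ over the variables on the path of $e$. Then
$$\mathbb E[Y_ep^2]\le2\mathbb E[Y_ep_e^2]+2\mathbb E[Y_e(p-p_e)^2]\le\frac{2\kappa}g\,\mathbb E[p^2]+2L\,\mathbb E[(p-p_e)^2].$$
Each monomial of $p$ involves at most $r$ paths, so the Efron–Stein decomposition gives $\sum_e\mathbb E[(p-p_e)^2]\le r\,\mathbb E[p^2]$. Thus $B=2\kappa m/g+2Lr$ works. Here $Lr=O(\sqrt n)$ and $m=\Theta(n^{2/3})$, so $B=O(m/\log n)$. ∎

With $x(u,l)=\|u_l\|^2$ and $d(u,v,l)=\|u_l-v_{\sigma_{uv}l}\|^2$, the vectors just constructed satisfy every constraint of the program in [10].

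**Remark 3.4.** For Sherali–Adams on the cycle LP, paths of length $L=s^2r$ suffice. Let $Y=s$ with probability $\kappa\alpha/s$, and let $Y=0$ otherwise. Consider a conjunction $J$ of at most $r$ literals. If $J$ has a positive literal, then $(Y-\alpha)J\ge0$. If not, $J$ holds with probability at least $1-1/s$ given $Y=s$, so $\mathbb E[(Y-\alpha)J]\ge-\alpha+\kappa\alpha(1-1/s)^2\ge0$. The Sherali–Adams gap is therefore $\Omega(\log(n/r))$, and the drop at level $\sqrt n$ requires semidefiniteness.

## 4 Rounding the Lifted Relaxation

Fix a level-$r$ solution and give each edge the length $d_e=\tilde{\mathbb E}[y_e]$. Every bad closed walk has length at least 1. Let $\eta\le1/10$ be a small absolute constant, fixed in Lemma 4.4.

### 4.1 Rounding: The Case of Small Balls

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Suppose that $\ell\ge2$, that every ball of radius $\eta$ in $G$ has fewer than $\ell$ vertices, and that $r\ge C_0\sqrt\ell\log^2n$. Then some random labeling violates each edge $e$ with probability $O(\sqrt{\log\ell\log k})\,d_e$.*

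For each pair $u\ne v$ at distance at most $\eta$, fix one simple shortest path between them. Call these paths *short*. Each has fewer than $\ell$ edges.

The *label-extended graph* has vertex set $V\times\Gamma$, and joins $(u,l)$ to $(v,\sigma_{uv}l)$ by an edge of length $d_{uv}$. Let $D$ be its distance function. Call $(u,l)$ and $(u,l')$ *rivals* if $l\ne l'$.

Rivals are at distance at least $1>2\eta$. So a $D$-ball of radius $\eta$ projects injectively into a ball of $G$, and has fewer than $\ell$ points. For the same reason, two distinct points within distance $\eta$ have the form $(u,l)$ and $(v,\sigma_Pl)$, where $P$ is the short path from $u$ to $v$. We call such a pair a *lift* of $P$.

Let $t$ be the least power of two that is at least $\ln(2n)/\eta$, and set
$$\beta=(1-\eta)^t,\qquad\tau=\frac{\eta\beta}{4nt}.$$
Both $t$ and $\log(1/\tau)$ are $O(\log n)$. With $\mathsf T_j$ the Chebyshev polynomial, let
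$$q(z)=\mathsf T_j\Big(\frac{\ell-z}{\ell-1}\Big)^2\Big/\ \mathsf T_j\Big(\frac\ell{\ell-1}\Big)^2 .$$
Then $q(0)=1$ and $0\le q\le1$ on $[0,\ell]$. Since $\mathsf T_j(1+x)\ge\frac12(1+\sqrt{2x})^j$ for $x\ge0$, some $j=O(\sqrt\ell\log n)$ gives $q\le\tau$ on $[1,\ell]$.

For a short path $P$, put $q_P=q(y(P))$. This approximates the indicator that $P$ is uncut. Every sum of squares used below has degree $O(t\deg q)=O(\sqrt\ell\log^2n)$, so (2.1) applies to it once $C_0$ is large.

**Lemma 4.2.** *For each short path $P$, both $q_P$ and $1-q_P$ are sums of squares on the cube, and $\tilde{\mathbb E}[q_P]\ge1-\eta$. If at most $t$ short paths $P_i$ form a bad closed walk, then $0\le\tilde{\mathbb E}[\prod_iq_{P_i}]\le t\tau$.*

*Proof.* Let $Y=y(P)$. On the cube,
$$Y=\sum_{e\in P} y_e^2,\qquad \ell-Y=\ell-|P|+\sum_{e\in P}(1-y_e)^2,\qquad Y(Y-1)=\sum_{e\ne e'\in P}(y_ey_{e'})^2 .$$
By the Markov–Lukács theorem, a polynomial nonnegative on $[a,b]$ is a combination of $1$, $z-a$, $b-z$ and $(z-a)(b-z)$ with sum-of-squares coefficients, with no increase in degree. Hence $h(Y)$ is a sum of squares when $h\ge0$ on $[0,\ell]$, and $Yh(Y)$ is one when $h\ge0$ on $[1,\ell]$.

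The first case covers $q_P$ and $1-q_P$. The second covers $q_P-1+Y$ and $Y(\tau-q_P)$. In particular $\tilde{\mathbb E}[q_P]\ge1-d(P)\ge1-\eta$.

Now let $Q=\prod_iq_{P_i}$, which is a square. The union of the $P_i$ contains a bad cycle $C$, so
$$\tilde{\mathbb E}[Q]\le\tilde{\mathbb E}[y(C)Q]\le\sum_i\tilde{\mathbb E}[y(P_i)Q]\le\tau\sum_i\tilde{\mathbb E}\Big[y(P_i)\prod_{i'\ne i}q_{P_{i'}}\Big]\le\tau\sum_id(P_i)\le t\tau .$$
The first step is the cycle constraint. In each of the next three, the difference is a sum of products of the sums of squares above. ∎

We next build label vectors. The proof uses a heat-kernel argument in the style of [3] and the recursive thresholding of Trevisan [19].

**Lemma 4.3.** *There are unit vectors $(z_a)_{a\in V\times\Gamma}$ such that $\langle z_a,z_{a'}\rangle\le1/2$ for rivals, and $\|z_a-z_b\|\le\delta:=6\eta^{1/4}$ whenever $D(a,b)\le\eta$.*

*Proof.* Call a system of unit vectors *admissible* if rivals have inner product at most $1/2$ and its Gram matrix is invariant under the maps $(u,l)\mapsto(u,lh)$, $h\in\Gamma$. These Gram matrices form a compact convex set. Put $\mathrm{cost}(P)=\|z_a-z_b\|^2$, which is the same for every lift $(a,b)$ of $P$.

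By the minimax theorem, it suffices to achieve average cost at most $36\sqrt\eta$ for any given weights $\omega_P\ge0$ on the short paths. Let $\deg u$ be the weight of the paths ending at $u$, and let $W=\{u:\deg u>0\}$. We will find a nonempty $U\subseteq W$ and an admissible system on $U\times\Gamma$ such that
$$\sum_{P:\text{ both ends in }U}\omega_P\,\mathrm{cost}(P)+2\sum_{P:\text{ one end in }U}\omega_P\ \le\ 18\sqrt\eta\sum_{u\in U}\deg u.\tag{4.1}$$

This is enough. Discard $U$ and the paths ending in it, whose weight is at least $\frac12\sum_U\deg u$. Then repeat on the remaining vertices in an orthogonal space. When no weight remains, use orthonormal vectors.

*The walk.* Let $A$ be the symmetric $W\times W$ matrix of polynomials with
$$A_{uv}=\frac{\omega_P\,q_P}{\sqrt{\deg u\,\deg v}}$$
when a short path $P$ joins $u$ and $v$, and with all other entries zero. Let $\hat A$ be its lift to $W\times\Gamma$, which has the entry $A_{uv}$ at each lift of $P$. Set $M=(I+A)/2$, $N=(I+\hat A)/2$ and $T_j=\tilde{\mathbb E}[\operatorname{tr}N^j]/k$.

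Let $\zeta$ be a vector of polynomials, and put $x_a=\zeta_a/\sqrt{\deg u}$ for $a=(u,l)$. Summing over all lifts $\{a,b\}$ of all short paths,
$$\zeta^{\mathsf T}(I-N)\zeta=\frac14\sum\omega_P\big[(1+q_P)(x_a-x_b)^2+(1-q_P)(x_a+x_b)^2\big].\tag{4.2}$$
This is a sum of squares. So is $\zeta^{\mathsf T}N\zeta$, which is the same expression with $q_P$ replaced by $-q_P$.

Taking the columns of $N^s$ as $\zeta$ gives $T_{2s}\ge T_{2s+1}$. The identity
$$N-N^2=N(I-N)N+(I-N)N(I-N)$$
likewise gives $T_{2s+1}\ge T_{2s+2}$. Hence $n\ge T_0\ge T_1\ge\dots\ge T_t$.

*The walk rarely reaches a rival.* Let $a=(u,l)$ and $j\le t$. The entries $N^j(a,a')$ for rivals $a'$ are sums over bad closed walks at $u$. Each walk contributes a product of at most $t$ polynomials $q_P$, with a nonnegative coefficient. The coefficients total at most the value of $M^j(u,u)$ when every $q_P$ is replaced by 1. That value is at most 1, since $M$ then has norm 1. By Lemma 4.2, each $\tilde{\mathbb E}[N^j(a,a')]$ is nonnegative, and
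$$\sum_{a'\text{ rival of }a}\tilde{\mathbb E}[N^j(a,a')]\le t\tau.\tag{4.3}$$

*The walk survives.* Let $\phi$ be the unit vector proportional to $(\sqrt{\deg u})_{u\in W}$. Then $\phi^{\mathsf T}A\phi$ is a weighted average of the $q_P$, so $\tilde{\mathbb E}[\phi^{\mathsf T}M\phi]\ge1-\eta$. Cauchy–Schwarz gives
$$\tilde{\mathbb E}[\phi^{\mathsf T}M^{2j}\phi]\ge\tilde{\mathbb E}[(\phi^{\mathsf T}M^j\phi)^2]\ge\tilde{\mathbb E}[\phi^{\mathsf T}M^j\phi]^2 .$$
Also, $\operatorname{tr}M^t-\phi^{\mathsf T}M^t\phi$ is a sum of squares. Since $t$ is a power of two, we get $\tilde{\mathbb E}[\operatorname{tr}M^t]\ge\beta$.

We have $M^t(u,u)=\sum_{l'}N^t((u,l),(u,l'))$, so (4.3) yields $T_t\ge\beta-nt\tau\ge\beta/2$. Thus $T_t/T_0\ge\beta/(2n)\ge(1-\eta)^{2t}$. Some $s<t/2$ therefore satisfies
$$T_{2s+1}\ge T_{2s+2}\ge(1-4\eta)T_{2s}.$$

*The vectors.* The matrix $\tilde{\mathbb E}[N^{2s}]+2t\tau I$ is positive definite and invariant. Let $(\xi_a)$ be vectors with this Gram matrix. For $a=(u,l)$, set
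$$x_a=\xi_a/\sqrt{\deg u},\qquad\rho_u=\|x_a\|,\qquad z_a=x_a/\rho_u .$$
By (4.3), the $z_a$ are admissible.

Put $S=\sum_u\rho_u^2\deg u\ge T_{2s}\ge\beta/2$. Taking one lift $(a,b)$ of each path, (4.2) gives
$$\sum_P\omega_P\|x_a-x_b\|^2\le4(T_{2s}-T_{2s+1})+2t\tau n\le17\eta S .$$

Let $U_\theta=\{u\in W:\rho_u^2>\theta\}$, and integrate both sides of (4.1) over $\theta>0$. The right side integrates to $18\sqrt\eta\,S$. On the left, a path with ends $u,v$ contributes $\omega_P$ times
$$\min(\rho_u,\rho_v)^2\,\mathrm{cost}(P)+2|\rho_u^2-\rho_v^2|\le\|x_a-x_b\|^2+2\|x_a-x_b\|(\rho_u+\rho_v).$$
Here we used $\|x_a-x_b\|^2=(\rho_u-\rho_v)^2+\rho_u\rho_v\,\mathrm{cost}(P)$. By Cauchy–Schwarz, the total is at most $(17\eta+2\sqrt{34\eta})S\le18\sqrt\eta\,S$. So some nonempty $U_\theta$ satisfies (4.1). ∎

These vectors need not obey triangle inequalities, so we cannot quote the structure theorem of Arora, Rao and Vazirani [4]. We adapt its proof instead, following the lecture notes of Barak and Steurer [5]. Put $R=\lceil\sqrt{\ln\ell}\,\rceil$ and $\Delta=\eta/R$.

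**Lemma 4.4.** *If the constant $\eta$ is small enough, there are an absolute constant $c_1>0$ and a random set $F\subseteq V\times\Gamma$ such that every ordered pair of rivals satisfies*
$$\Pr[a\in F\text{ and }D(a',F)>\Delta]\ge c_1 .$$

*Proof.* By the minimax theorem, we may draw $(a,a')$ from a given distribution. Let $\mu$ be the law of a uniformly random member of this pair.

Take a standard Gaussian vector $\gamma$ and put $\gamma_a=\langle\gamma,z_a\rangle$. Call $(a,b)$ *stretched* if $D(a,b)\le\Delta$ and $\gamma_b-\gamma_a\ge1$. Build a maximal fractional matching of the stretched pairs, with capacity $\mu(a)$ at each point $a$. Do this greedily, in a fixed order of the unordered pairs.

Let $Z$ be its total weight, and let $o_a$ and $i_a$ be the weights leaving and entering $a$. Negating $\gamma$ reverses the matching, so $\mathbb Eo_a=\mathbb Ei_a=:p_a\le\mu(a)$.

For $0\le j\le R$, set
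$$X_a^j=\max\{\gamma_b-\gamma_a:D(a,b)\le j\Delta\}.$$
This is a maximum of fewer than $\ell$ linear forms in $\gamma$, each of norm at most $\delta$. Hence $0\le\mathbb EX_a^j\le\delta\sqrt{2\ln\ell}$. By the Gaussian Poincaré inequality, its variance is at most $\delta^2$.

For a stretched pair, $X_a^{j+1}\ge X_b^j+1$. Summing over the matching gives
$$\sum_ao_aX_a^{j+1}\ge\sum_ai_aX_a^j+Z .$$
Take expectations. Replacing each $X$ by its mean changes either side by at most $\sum_a\mu(a)\delta=\delta$. So $\Phi_j=\sum_ap_a\mathbb EX_a^j$ satisfies $\Phi_{j+1}\ge\Phi_j+\mathbb EZ-2\delta$. Since $\Phi_0\ge0$ and $\Phi_R\le\delta\sqrt{2\ln\ell}$, we obtain $\mathbb EZ\le4\delta$.

Let $K$ be the set of points whose capacity is exhausted. It meets every stretched pair, and $\mathbb E\mu(K)\le2\mathbb EZ\le8\delta$. Put $F=\{b\notin K:\gamma_b\le0\}$.

The desired event holds if $\gamma_a\le0$, $\gamma_{a'}\ge1$ and $a,a'\notin K$. Since $\langle z_a,z_{a'}\rangle\le1/2$, the first two conditions hold together with probability at least an absolute constant $c_0>0$. The last fails with probability at most $16\delta$. Choose $\eta$ so that $16\delta\le c_0/2$. ∎

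*Proof of Theorem 4.1.* We finish as in Chlamtáč et al. [8]. Regard $\Psi(a)=\min(1,D(a,F)/\Delta)$ as a vector in $L^2$. Then $\|\Psi(a)-\Psi(b)\|\le D(a,b)/\Delta$, and rivals are at squared distance at least $c_1$.

The Gaussian kernel is positive semidefinite, so there are unit vectors $\psi_a$ with
$$\langle\psi_a,\psi_b\rangle=\exp\big(-\|\Psi(a)-\Psi(b)\|^2/c_1\big).$$
Rivals have inner product at most $1/2$. For each of the $k$ copies of an edge $e$ in the label-extended graph, the two endpoints are at angle $O(d_e/\Delta)$.

Draw a fresh Gaussian $\gamma$, and *mark* each $a$ with $\langle\gamma,\psi_a\rangle\ge h$, where $h\ge1$. A point is marked with probability $p=\Omega(e^{-h^2/2}/h)$.

Two rivals are both marked with probability at most $e^{-2h^2/3}$, because $\|\psi_a+\psi_{a'}\|^2\le3$. Choose $h=O(\sqrt{\log k})$ so that $ke^{-2h^2/3}\le p/2$. Each vertex then has exactly one marked label with probability at least $kp/2$.

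Of two points at angle $\theta$, exactly one is marked with probability at most $(\theta/\pi)e^{-h^2/2}$. Indeed, the projection of $\gamma$ to their plane has length at least $h$ with probability $e^{-h^2/2}$, and its direction is independent and uniform.

Repeat the marking independently. Label each vertex in the first round in which it has exactly one marked label. For an edge $e$, consider the first round that labels either endpoint. The edge is satisfied unless that round marks exactly one end of some copy of $e$. So $e$ is violated with probability at most
$$\frac{k\cdot O(d_e/\Delta)\,e^{-h^2/2}}{kp/2}=O(h\,d_e/\Delta)=O(\sqrt{\log\ell\log k})\,d_e.\qquad∎$$

### 4.2 Rounding: The General Case

*Proof of the upper bound in Theorem 1.1.* Put $\ell=\max(1,\lfloor r^2/(C_0^2\log^4n)\rfloor)$. Call a vertex *heavy* if its ball of radius $\eta$ has at least $\ell$ vertices, and *light* otherwise.

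Choose a maximal set of heavy vertices at pairwise distance more than $2\eta$, and call them centers. Their balls are disjoint, so there are at most $n/\ell$ centers. Every heavy vertex is within distance $2\eta$ of one.

We use the clustering of Călinescu, Karloff and Rabani [20]. Pick $\rho$ uniformly in $[2\eta,4\eta]$ and order the centers at random. Assign each vertex to the first center within distance $\rho$, if there is one.

For an edge $e$, sort the centers by distance to the nearer endpoint. Suppose the $i$th center is the first to capture an endpoint, and captures only one. Then it precedes the $i-1$ nearer centers, and $\rho$ lies in an interval of length at most $d_e$. Thus $e$ leaves a cluster with probability at most
$$\sum_{i\le n/\ell}\frac1i\cdot\frac{d_e}{2\eta}=O\big(1+\log(n/\ell)\big)\,d_e .$$

Label each cluster by propagating a label from its center along shortest paths. A violated edge inside a cluster closes a bad walk of length at most $8\eta+d_e$. So it has $d_e\ge1/5$, and all such edges together weigh at most $5\sum_ew_ed_e$.

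The unassigned vertices are light. If any vertex is light, then $\ell\ge2$, and Theorem 4.1 applies to the subgraph induced by the light vertices. Use its labeling on the unassigned vertices. The expected total cost is
$$O\big(1+\log(n/\ell)+\sqrt{\log\ell\log k}\big)\sum_ew_ed_e .$$
Finally, $\ell\le n$ and $\log(n/\ell)\le\log(n/r^2)+O(1+\log\log n)$. The last term is absorbed by $\sqrt{\log n\log k}$. ∎

### 4.3 Conclusions and Future Directions

For linear games, we determined the gap of the lifted cycle LP up to a constant factor at every level $r\le\sqrt n\,e^{-\sqrt{\log n\log k}}$. We have not determined it at higher levels. When $k\ge n$, our upper bound gives nothing below $\log n$ even at level $\sqrt n$. It would also be interesting to find the threshold when the objective is lifted; for $k=n^{o(1)}$, our results place it between $n^{1/6}$ and $n^{1/2}$.
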